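\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb, bm, natbib, setspace}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newenvironment{namedassump}[1]
  {\renewcommand\theassump{#1}\begin{assump}}{\end{assump}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\bm{1}}

\title{\sc Representing Exposure Contrasts Using Two Independent Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
  \cite{leung} proves that when treatments are unconfounded and conditionally independent, a contrast between two count exposures is a convex average of effects that only move units into treatment. His proof rests on theorems of Efron and Strassen. This paper gives a short proof of the full result from first principles. Draw one assignment at each exposure level, independently. On the units where the draws disagree, the treatment probabilities cancel, so each draw treats a uniformly random subset of those units, and uniformly random subsets can be nested. The argument needs no auxiliary lemma, induction, or limit, and its only formula is the joint distribution of the two draws.

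  \bigskip
  \noindent {\sc JEL Codes}: C21, C31

  \noindent {\sc Keywords}: interference, exposure mappings, monotone coupling, conditional Bernoulli distribution
\end{abstract}

\newpage

%----------------------------------------------------------------------
\section{Introduction}\label{sintro}
%----------------------------------------------------------------------

Suppose $n$ units receive binary treatments $\bm{D}=(D_1,\ldots,D_n)$, and the outcome $Y_i$ of unit $i$ can respond to all of them. Studies of spillovers often compress $\bm{D}$ into an exposure $T_i$, such as how many of $i$'s neighbors are treated, and report a version of the {\em exposure contrast}
\begin{equation}
  \tau(t,t') = \frac1n \sum_{i=1}^n \big( \E[Y_i \mid T_i=t, \C_i] - \E[Y_i \mid T_i=t', \C_i] \big), \label{tau}
\end{equation}
where $\C_i$ collects controls. The assignments being compared need not be ordered. Going from one treated neighbor to two may mean withdrawing treatment from the first and giving it to two others.

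\cite{leung} shows that this can give $\tau(t,t')$ the wrong sign, even in an experiment. His main result, Theorem 1 of that paper, excludes such reversals when exposures are built from counts and treatments are conditionally independent. It expresses $\tau(t,t')$ as an average of effects $Y_i(\bm{D}^*_{i,t})-Y_i(\bm{D}^*_{i,t'})$, where $\bm{D}^*_{i,t}\geq\bm{D}^*_{i,t'}$ and each vector is distributed as $\bm{D}$ given the corresponding exposure.\footnote{His Theorems 2--5 concern other classes of exposures. They have direct proofs that do not use Theorem 1, and we do not revisit them.}

The work lies in constructing the ordered pair. When all units have the same treatment probability, this is easy. Given the count, the treated set is uniform, so one lists the units in random order and treats an initial segment of the required length. With unequal probabilities the treated set is no longer uniform, and that construction fails.

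We reduce the general case to the easy one in a single step. Draw an assignment at each of the two exposures, independently. A unit with treatment probability $\pi_j$ on which the draws disagree contributes $\pi_j(1-\pi_j)$ to their joint probability, whichever draw treats it. Among such units, then, the probabilities might as well be equal. We apply the random ordering to these units and leave the others alone.

\bigskip
\noindent {\bf Related Literature.} It is well known that independent Bernoulli variables conditioned on their sum increase stochastically with the sum. \cite{leung} obtains this from the monotonicity theorem of \cite{efron} for log-concave distributions. He converts it into a coupling through a version of the theorem of \cite{strassen}. Another route, taken by \cite{liggett} and extended by \cite{cator} to bounded variables, builds an order-preserving Markov process, identifies its invariant distributions, and passes to equilibrium.

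The closest work, and the simplest earlier argument we know, is Lemma 2.2 of \cite{broman}, who credit the existence of the coupling to \cite{jonasson}. They give an explicit rule for raising the count by one and verify it algebraically. For one count changing by one, our coupling has the same distribution as theirs. What we contribute is an argument that replaces the algebra by a symmetry and reaches the general theorem directly (see \S\ref{scomp}).

Conditioning two independent configurations on where they agree is also an established device. It is used by \cite{reimer} to prove the van den Berg--Kesten conjecture and is called ``folding'' by \cite{gandolfi}. In proving a correlation inequality, \citet[\S3.1]{berg} note the cancellation we use, for two weighted samples of equal size. A similar cancellation removes fixed effects in the conditional logit model \citep{chamberlain}. We are not aware of an earlier use of the device to couple samples of different sizes.

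\bigskip
\noindent {\bf Outline.} Section \ref{sset} fixes notation. Section \ref{scount} illustrates the idea, states the theorem, and compares the proof with its nearest predecessor. Section \ref{sconclude} is a summary, and Appendix \ref{sproofs} contains the complete proofs, which invoke none of the results cited above.

%----------------------------------------------------------------------
\section{Setup}\label{sset}
%----------------------------------------------------------------------

The model and assumptions are those of \cite{leung}, whose labels we keep. Each unit $i\in\N_n=\{1,\ldots,n\}$ has real, possibly random, potential outcomes $Y_i(\bm{d})$ indexed by $\bm{d}\in\{0,1\}^n$. Its observed outcome is $Y_i=Y_i(\bm{D})$, and its exposure is $T_i=f(i,\bm{D})$ for a non-random function $f$. Nothing is assumed about how $Y_i(\bm{d})$ varies with $\bm{d}$.

\begin{namedassump}{UC}\label{aUC}
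  For every $i$, the function $Y_i(\cdot)$ is independent of $\bm{D}$ given $\C_i$.
\end{namedassump}

Fix two exposure values $t,t'$. As in the source, we take \eqref{tau} to be well defined: for $s\in\{t,t'\}$, we have $\prob(T_i=s\mid\C_i=c)>0$ (overlap), and the conditional means are finite. Write
\begin{equation*}
  p_{i,s}(\bm{d}\mid c)=\prob(\bm{D}=\bm{d}\mid T_i=s,\C_i=c).
\end{equation*}
Inequalities between vectors are componentwise. For $B\subseteq\N_n$, the entries of $\bm{d}$ inside and outside $B$ are denoted by $\bm{d}_B$ and $\bm{d}_{-B}$.

%----------------------------------------------------------------------
\section{Count Exposures}\label{scount}
%----------------------------------------------------------------------

The theorem covers exposures determined by the numbers of treated units in disjoint groups, which we call {\em blocks}.

\begin{namedassump}{CT}\label{aCT}
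  For every $i$, there are disjoint blocks $B_{i1},\ldots,B_{im}\subseteq\N_n$ and intervals $I_{ir}^{(t)},I_{ir}^{(t')}$, bounded or not, such that for $s\in\{t,t'\}$,
  \begin{equation*}
    f(i,\bm{d})=s \quad\Longleftrightarrow\quad \sum_{j\in B_{ir}} d_j\in I_{ir}^{(s)} \ \text{ for } r=1,\ldots,m.
  \end{equation*}
  For each $r$, every point of $I_{ir}^{(t)}$ is at least as large as every point of $I_{ir}^{(t')}$.
\end{namedassump}

\begin{example}
  Let $B_{i1}=\{i\}$, and let $B_{i2}$ be the set of $i$'s neighbors. Using the interval $\{0\}$ for the first block at both exposures keeps $i$ untreated. For the second block, the intervals $\{2\}$ and $\{1\}$ compare two treated neighbors with one, while $(0,\infty)$ and $\{0\}$ compare some with none.
\end{example}

Following \cite{leung}, call a comparison $Y_i(\bm{d})-Y_i(\bm{d}')$ between assignments with exposures $t$ and $t'$ {\em clean} if $\bm{d}\geq\bm{d}'$ and {\em forbidden} otherwise.

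%---------------------------------------------
\subsection{Three Neighbors}\label{sthree}
%---------------------------------------------

A small case shows the mechanism. Let a unit's outcome be a function $y$ of the treatments of three neighbors, who are treated independently with probabilities $\pi_1,\pi_2,\pi_3$, and let $T$ be the number treated. Draw assignments $\bm{U}$ and $\bm{V}$ independently, conditional on $T=2$ and $T=1$ respectively. The unit's contrast is $\E[y(\bm{U})-y(\bm{V})]$, an average of nine comparisons, three of which are forbidden.

In each forbidden comparison, every neighbor is treated by exactly one of the two draws. All three therefore carry the same weight,
\begin{equation*}
  \frac{\prod_{j=1}^3 \pi_j(1-\pi_j)}{\prob(T=2)\,\prob(T=1)},
\end{equation*}
however unequal the $\pi_j$ are. Their terms can thus be regrouped into clean comparisons:
\begin{multline*}
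  [y(110)-y(001)]+[y(101)-y(010)]+[y(011)-y(100)] \\
  = [y(110)-y(100)]+[y(101)-y(001)]+[y(011)-y(010)].
\end{multline*}
In the sign reversal example of \citet[\S3.1]{leung}, dependence between treatments places all the weight on one of the three, so there is nothing to regroup it with.

%---------------------------------------------
\subsection{Representation Result}\label{srep}
%---------------------------------------------

Equality of the weights came from independence, which is the remaining assumption.

\begin{namedassump}{CI}\label{aCI}
  For every $i$, the treatments $D_1,\ldots,D_n$ are mutually independent given $\C_i$.
\end{namedassump}

\noindent The conditional treatment probabilities may differ across units and may equal zero or one.

\begin{theorem}[\citealp{leung}, Theorem 1]\label{tcount}
  Let Assumptions \ref{aUC}, \ref{aCT}, and \ref{aCI} hold. For each $i$, there are random vectors satisfying $\bm{D}^*_{i,t}\geq\bm{D}^*_{i,t'}$ almost surely such that, given $\C_i$, $\bm{D}^*_{i,s}$ has distribution $p_{i,s}(\cdot\mid\C_i)$ for $s\in\{t,t'\}$, and
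  \begin{equation}
    \tau(t,t')=\frac1n\sum_{i=1}^n \E\big[Y_i(\bm{D}^*_{i,t})-Y_i(\bm{D}^*_{i,t'})\mid\C_i\big]. \label{rep}
  \end{equation}
\end{theorem}

\noindent Hence only clean comparisons are needed to represent $\tau(t,t')$, and if they share a sign, so does the contrast. The proof carries out the regrouping of \S\ref{sthree} in general by randomly ordering, within each block, the units on which two independent draws disagree.

\begin{remark}
  The pair we construct is independent of $Y_i(\cdot)$ given $\C_i$, and both vectors equal the realized $\bm{D}$ outside the blocks. This gives the refinement in Remark 2 of \cite{leung}, in which non-neighbors' treatments are held fixed.
\end{remark}

%---------------------------------------------
\subsection{Comparison with the One-Step Coupling}\label{scomp}
%---------------------------------------------

\cite{broman} consider a single block with treatment probabilities in $(0,1)$. Let $q_k$ be the distribution of the treated set given that it has size $k$. They draw $K\sim q_k$ and add one unit $j\notin K$, chosen with probability
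\begin{equation}
  \gamma_{j,K}=\sum_{L\colon |L|=k+1}\frac{\ind\{j\in L\}}{|L\setminus K|}\,q_{k+1}(L). \label{gamma}
\end{equation}
Their lemma says that the resulting set has distribution $q_{k+1}$. The proof checks that \eqref{gamma} sums to one, derives an identity for ratios of $q_{k+1}$ to $q_k$, reindexes the sum, and sums over the added unit. To get from there to Theorem \ref{tcount}, one must still set aside units with degenerate probabilities, iterate over $k$, mix over the counts in each interval, and combine the blocks.

Our proof needs neither that calculation nor those four steps. The initial draws already have correctly distributed counts in every block, and reordering preserves the counts. The next result, which is not used in proving the theorem, records how the constructions are related.

\begin{proposition}\label{psame}
  Suppose there is one block, its treatment probabilities lie in $(0,1)$, and the two intervals are $\{k+1\}$ and $\{k\}$. On that block, the pair constructed in the proof of Theorem \ref{tcount} has the distribution of $(K\cup\{j\},K)$ under \eqref{gamma}.
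\end{proposition}

%----------------------------------------------------------------------
\section{Conclusion}\label{sconclude}
%----------------------------------------------------------------------

The convex average representation for count exposures follows from one symmetry. Two independent assignments are exchangeable on the units of a block where they disagree, even if no two units have the same treatment probability. The familiar coupling for equal probabilities can therefore be applied to those units, and this proves the theorem for any number of blocks and any ordered intervals.

\appendix
\numberwithin{equation}{section}

%----------------------------------------------------------------------
\section{Proofs}\label{sproofs}
%----------------------------------------------------------------------

\begin{proof}[Proof of Theorem \ref{tcount}]
  Fix $i$, condition throughout on $\C_i=c$, and drop $i$ and $c$ from the notation. Let $B=\bigcup_r B_r$ and $\mu_j(x)=\prob(D_j=x)$. By Assumption \ref{aCT}, $\{T=s\}=\{\bm{D}_B\in E_s\}$, where membership in $E_s\subseteq\{0,1\}^B$ depends only on the block counts.

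  \medskip
  \noindent {\bf Construction.} All randomization below is independent of $(Y(\cdot),\bm{D})$. Draw $\bm{U}$ and $\bm{V}$ independently from the distributions of $\bm{D}_B$ given $T=t$ and $T=t'$, respectively. By Assumption \ref{aCI},
  \begin{equation}
    \prob(\bm{U}=\bm{u},\bm{V}=\bm{v}) \;\propto\; \ind\{\bm{u}\in E_t,\ \bm{v}\in E_{t'}\}\prod_{j\in B}\mu_j(u_j)\mu_j(v_j). \label{joint}
  \end{equation}
  Let $S_r=\{j\in B_r\colon U_j\neq V_j\}$, and say $\bm{U}$ treats $a_r$ of these units and $\bm{V}$ the other $b_r$. Put each $S_r$ in uniformly random order, independently across $r$. Modify $\bm{U}$ on each $S_r$ to treat exactly the first $a_r$ units, and modify $\bm{V}$ to treat exactly the first $b_r$. Call the results $\bm{U}^*$ and $\bm{V}^*$, and set $\bm{D}^*_t=(\bm{U}^*,\bm{D}_{-B})$ and $\bm{D}^*_{t'}=(\bm{V}^*,\bm{D}_{-B})$.\footnote{The distribution of $(\bm{U}^*,\bm{V}^*)$ is a fixed linear function of the finitely many probabilities in \eqref{joint}, so it is measurable in $c$.}

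  \medskip
  \noindent {\bf Monotonicity.} By Assumption \ref{aCT}, $\bm{U}$ treats at least as many units of $B_r$ as $\bm{V}$. They agree on $B_r\setminus S_r$, so $a_r\geq b_r$. Hence $\bm{D}^*_t\geq\bm{D}^*_{t'}$.

  \medskip
  \noindent {\bf Marginals.} Condition on $\bm{U}+\bm{V}$ and $(a_1,\ldots,a_m)$. This fixes the sets $S_r$, the numbers $b_r$, and the entries of $\bm{U},\bm{V},\bm{U}^*,\bm{V}^*$ outside those sets. What remains unknown about $(\bm{U},\bm{V})$ is which $a_r$ units of each $S_r$ are treated by $\bm{U}$. Every choice gives \eqref{joint} the same value, because the block counts are the same and each $j\in S_r$ contributes $\mu_j(0)\mu_j(1)$. So $\bm{U}$ treats a uniformly random $a_r$-subset of $S_r$, independently across $r$. Taking complements, $\bm{V}$ treats a uniformly random $b_r$-subset, independently across $r$. By construction, these two descriptions also hold for $\bm{U}^*$ and $\bm{V}^*$. Removing the conditioning, $\bm{U}^*\stackrel{d}{=}\bm{U}$ and $\bm{V}^*\stackrel{d}{=}\bm{V}$.

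  \medskip
  \noindent {\bf Representation.} By Assumptions \ref{aUC} and \ref{aCI}, $Y(\cdot)$, $\bm{D}_B$, and $\bm{D}_{-B}$ are mutually independent. Conditioning on $T=s$ keeps them independent and changes only the distribution of $\bm{D}_B$, to that of $\bm{U}^*$ for $s=t$ and of $\bm{V}^*$ for $s=t'$. Thus $(Y(\cdot),\bm{D}^*_s)$ is distributed as $(Y(\cdot),\bm{D})$ given $T=s$. In particular, $\bm{D}^*_s\sim p_s$ and $\E[Y(\bm{D}^*_s)]=\E[Y(\bm{D})\mid T=s]$. Subtracting and averaging over $i$ gives \eqref{rep}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{psame}]
  Identify vectors with their treated sets. Rule \eqref{gamma} amounts to taking $K=\bm{V}$ and choosing $j$ uniformly from $\bm{U}\setminus\bm{V}=S_1\setminus\bm{V}$. Condition on $\bm{U}+\bm{V}$ and $a_1$, which equals $b_1+1$. As shown above, $K\cap S_1$ is a uniformly random $b_1$-subset of $S_1$, and $j$ is then uniform on the rest of $S_1$. This is also the joint distribution of the set of the first $b_1$ units and the next unit in a random ordering of $S_1$. Outside $S_1$, the two constructions coincide.
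\end{proof}

%----------------------------------------------------------------------

\end{document}
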